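# Edges and depth: Sequence-optimal online learning beyond norm balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Rakhlin and Sridharan asked when online regret can be bounded, on every sequence, by the empirical Rademacher complexity of that sequence. Their algorithms concern norm balls, and they left non-symmetric sets open. We treat a broad family of such sets, including matroid polytopes, submodular base polytopes, packing polytopes and policy classes of Markov decision processes (MDPs).

For a polytope, the ratio of regret to empirical complexity is at most logarithmic in the number of its *edge directions*, however many vertices it has. The ratio adds up under composition: a circuit of depth $H$ and size $m$ admits regret $O(H\sqrt{\log m})$ times the empirical Gaussian complexity.

Both factors are necessary. By running an interactive proof inside an MDP, we show that the optimal ratio for horizon $H$ and $M\ge e^{C\log^2H}$ state–action pairs is $H\sqrt{\log M}$, up to powers of $\log H$. Consequently a polytope with $M$ facets can force a ratio of $e^{\Omega(\sqrt{\log M})}$, whereas symmetric polytopes with $M$ facets have UMD constant $O(\log M)$.

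## 1 Introduction

Fix a compact convex set $K\subset\mathbb R^d$ of linear predictors. In round $t$ a learner sees $x_t\in\mathbb R^d$, outputs a real number $\hat y_t$, and then sees a label $y_t$. For a loss $\ell$ that is convex and 1-Lipschitz in the prediction, the regret is
$$
\mathrm{Reg}_n=\sum_{t=1}^n\ell(\hat y_t,y_t)-\min_{w\in K}\sum_{t=1}^n\ell(\langle w,x_t\rangle,y_t).
$$
The empirical Rademacher complexity of $x=(x_1,\dots,x_n)$ is
$$
\mathrm{Rad}_K(x)=\mathbb E\max_{w\in K}\sum_{t=1}^n\xi_t\langle w,x_t\rangle ,
$$
where the $\xi_t$ are independent random signs. Standard Gaussian $\xi_t$ give $\mathrm{Gau}_K(x)$.

Foster et al. (2017, Lemma 1) show that no regret bound depending only on $x$ can be smaller than $\mathrm{Rad}_K(x)$, for the absolute, hinge or linear loss and predictors bounded by one. They match this benchmark up to the UMD constant when $K$ is a norm ball. For a symmetric polytope their bound on that constant is the logarithm of the number of vertices or of facets.

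The sets used in combinatorial prediction and control are rarely symmetric, and they typically have exponentially many vertices. We ask:

- **Which features of such a set make regret comparable to $\mathrm{Rad}_K(x)$ on every sequence?**
- **What is the best ratio?**
- **Is a small linear program for $K$ enough?**

We describe sets by *circuits* (Definition 1). A polytope is a circuit of depth one whose size counts its edge directions. An MDP is a *simple* circuit whose depth is its horizon.

**Theorem 1.** *If $K$ has a circuit of depth $H$ and size $m$, then a deterministic strategy guarantees, for every $n$ and every sequence,*
$$
\mathrm{Reg}_n\le CH\sqrt{\log m}\;\mathrm{Gau}_K(x)\le C'H\log m\;\mathrm{Rad}_K(x).
$$
*For simple circuits, $\mathrm{Reg}_n\le CH\sqrt{\log m}\;\mathrm{Rad}_K(x)$.*

There is no additive term, and the strategy needs neither $n$ nor a bound on the data. For every matroid on $d$ elements it gives the ratio $O(\log d)$ in time $O(d^2)$ per round.

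**Theorem 2.** *Let $H\ge6$ and $\log M\ge C\log^2H$. There is an MDP with horizon at most $H$ and at most $M$ state–action pairs whose occupancy polytope $K$ has the following property. For the absolute or hinge loss, every randomized strategy satisfies*
$$
\mathbb E\,\mathrm{Reg}_n\ge \frac{c\,H\sqrt{\log M}}{\log^{5/2}H}\,\max\{\mathrm{Gau}_K(x),\mathrm{Rad}_K(x)\}>0
$$
*on some sequence.*

So Theorem 1 is sharp up to powers of $\log H$, and the answer to the third question is no. All proofs are in Appendix A.

## 2 Background

The letters $c,C,C'$ denote absolute constants. We assume $K$ is not a single point, and write
$$
h_K(S)=\max_{w\in K}\langle w,S\rangle,\qquad \|a\|_x=\Big(\sum_t\langle a,x_t\rangle^2\Big)^{1/2},\qquad X=\sum_t\xi_tx_t .
$$
The symbol $\mathcal C_K(x)=\mathbb E\,h_K(X)$ stands for either $\mathrm{Rad}$ or $\mathrm{Gau}$. As a function of $K$ it is monotone, translation invariant, and linear under nonnegative Minkowski combinations. As a function of $x$ it is subadditive under concatenation.

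Khintchine's inequality with constant $\sqrt2$, or the Gaussian first moment, gives
$$
\|a\|_x\le3\,\mathbb E\langle a,X\rangle_+ .\tag{1}
$$
If $a=w-w'$, then $\mathbb E\langle a,X\rangle_+=\mathcal C_{\{w,w'\}}(x)$. Hence
$$
\|a\|_x\le3\,\mathcal C_K(x)\qquad\text{for }a\in K-K.\tag{2}
$$
We also use a standard comparison.

**Lemma 1.** *$\sqrt{2/\pi}\,\mathrm{Rad}_K(x)\le \mathrm{Gau}_K(x)\le C\sqrt{\log(2+\dim K)}\,\mathrm{Rad}_K(x)$.*

**Definition 1.** A *circuit* is a finite directed acyclic graph in which every node has a path to an output node. Each node $v$ carries a convex set $K_v\subset\mathbb R^d$, and $K$ is the set at the output. A leaf carries a point. A node with inputs $u_1,\dots,u_k$ has a compact convex *gate* $\Lambda_v\subset\mathbb R^k_+$, on which no coordinate vanishes identically, and carries
$$
K_v=\Big\{\sum_i\lambda_iw_i:\ \lambda\in\Lambda_v,\ w_i\in K_{u_i}\Big\}.
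$$
Three kinds of gate are allowed:

1. A single point, at cost $0$.
2. A polytope, at cost equal to its number of pairwise non-parallel edges.
3. A down-closed set, at cost $k$. This means that $0\le\lambda'\le\lambda\in\Lambda_v$ implies $\lambda'\in\Lambda_v$.

The *size* $m$ is two plus the total cost. The *depth* $H$ is the largest number of gates of positive cost on a path. The circuit is *simple* if its gates of the second kind are all probability simplices.

Point gates form weighted Minkowski sums, and simplex gates form convex hulls. Any polytope has depth one: translate it into $\mathbb R^d_+$, use it as a gate on the leaves $e_1,\dots,e_d$, and translate back with a point gate.

## 3 Deriving algorithms: Test sets

After linearizing the loss, the learner must control $h_K(S)$ for a sum $S=\sum_tg_tx_t$ whose coefficients $g_t\in[-1,1]$ are chosen adversarially. Controlling one linear form $\langle a,S\rangle$ at the scale $\|a\|_x$ is a scalar problem. We therefore look for a short list of linear forms that controls $h_K$ for all sequences at once.

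**Definition 2.** Let $\kappa\ge1$. A point $o\in K$ and a finite set $\mathcal A\subset\mathrm{span}(K-K)$ form a *$\kappa$-test set* for $\mathcal C$ if, for every sequence $x$ and vector $S$,
$$
|\langle a,S\rangle|\le\|a\|_x\ \text{ for all }a\in\mathcal A\quad\Longrightarrow\quad h_{K-o}(S)\le\kappa\,\mathcal C_K(x).
$$

Taking $x=0$ shows that $\mathcal A$ spans $\mathrm{span}(K-K)$. Thus $r:=\dim K\le N:=|\mathcal A|$.

Rescaling a test does not affect the definition. We discard zero tests and *normalize* the others to lie on the relative boundary of $K-K$. This requires one convex program over $K$ per test, solved before learning starts.

A test set remains useful when its inequalities hold only approximately.

**Lemma 2.** *For a normalized $\kappa$-test set, any $x$, $S$ and $\tau\ge0$, let $\delta=\max_{a\in\mathcal A}(|\langle a,S\rangle|-\tau\|a\|_x)_+$. Then*
$$
h_{K-o}(S)\le\sqrt2\,\kappa\,\big(\tau\,\mathcal C_K(x)+r\delta\big).
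$$

For each test we use the potential
$$
\phi(u,v)=\sqrt v\,\big(e^{u^2/(4v)}-\sqrt e\big),\qquad\phi(0,0)=0 .
$$

**Lemma 3.** *If $v>0$ or $u=v=0$, then for all real $b$,*
$$
\tfrac12\phi(u+b,v+b^2)+\tfrac12\phi(u-b,v+b^2)\le\phi(u,v).
$$

**Algorithm 1.** Start with $S_0=0$. In round $t$:

1. Receive $x_t$, and let $U_t(S)=\frac1N\sum_{a\in\mathcal A}\phi\big(\langle a,S\rangle,\|a\|^2_{x_{1:t}}\big)$.
2. Predict $\hat y_t=\langle o,x_t\rangle+\frac12\big[U_t(S_{t-1}+x_t)-U_t(S_{t-1}-x_t)\big]$.
3. Let $-g_t$ be a subgradient of $\ell(\cdot,y_t)$ at $\hat y_t$, and set $S_t=S_{t-1}+g_tx_t$.

**Theorem 3.** *Given a normalized $\kappa$-test set, Algorithm 1 takes $O(Nd)$ arithmetic operations per round and guarantees*
$$
\mathrm{Reg}_n\le\big(3\kappa\sqrt{\log(3\kappa N^2)}+5\big)\,\mathcal C_K(x).
$$

## 4 Edges, circuits, and regret

### 4.1 When does a small test set exist?

The differences of all pairs of vertices form a test set, but it is usually exponentially large. The edge directions already suffice.

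**Theorem 4.** *Let $K$ be a polytope. Suppose $|\langle e,S\rangle|\le\|e\|_x$ for every edge direction $e$ of $K$. Then*
$$
h_K(S)+h_K(-S)\le\sqrt{2\pi}\;\mathrm{Gau}_K(x).
$$
*In particular, the edge directions and any $o\in K$ form a 3-test set for $\mathrm{Gau}$.*

Summing the hypothesis along a path of edges would lose the length of the path. The proof uses Gaussian interpolation instead. All the curvature of $h_K$ lies in edge directions, so only the variances in those directions need to be compared.

### 4.2 Composition

The constants of successive layers add rather than multiply.

**Theorem 5.** *A circuit of depth $H$ and size $m$ has a $3H$-test set for $\mathrm{Gau}$ with at most $m$ tests. If the circuit is simple, the same holds for $\mathrm{Rad}$.*

Theorem 1 follows from Theorems 3 and 5 and Lemma 1, because $H\le m$ and $\dim K\le m$.

## 5 Algorithms and applications

### 5.1 Combinatorial classes

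**Example 1 (Matroids and submodular functions).** Every edge of a submodular base polytope in $\mathbb R^d$ is parallel to some $e_i-e_j$ (Topkis, 1984). Therefore
$$
\mathrm{Reg}_n\le C\sqrt{\log d}\;\mathrm{Gau}_K(x)\le C'\log d\;\mathrm{Rad}_K(x).
$$
This covers spanning trees, the bases of any matroid, and permutahedra. For a matroid, the normalized tests are the vectors $e_i-e_j$ with $i,j$ in the same connected component. The algorithm needs only these components and one basis. A round takes $O(d^2)$ time and makes no optimization calls.

**Example 2 (Packing).** The polytopes of matchings, of knapsack solutions and of independent sets are down-closed, so their ratio is $O(\sqrt{\log d})$. The same holds for the ball of an unconditional norm, which is a down-closed gate on the leaves $\pm e_i$. Here Algorithm 1 works coordinatewise. Such norms can have UMD constant polynomial in $d$ (Qiu, 2012), so UMD constants cannot yield Theorem 1.

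### 5.2 Markov decision processes

Consider a known layered MDP with horizon $H$ and $M$ state–action pairs. Let $K\subset\mathbb R^M$ be the set of its occupancy measures. An instance $x_t$ is a reward function, and $\langle w,x_t\rangle$ is the value of a policy. The occupancy measures from a state $z$ satisfy
$$
K_z=\mathrm{conv}\bigcup_b\Big(e_{z,b}+\sum_{z'}\Pr(z'\mid z,b)\,K_{z'}\Big).
$$
This is a simple circuit of depth at most $H$ and size $O(M^2)$. Hence
$$
\mathrm{Reg}_n\le CH\sqrt{\log M}\;\mathrm{Rad}_K(x).
$$

**Remark 1.** If the initial state and transitions are deterministic, one can describe a path by its endpoint, then its midpoint, and recurse on the two halves. This gives a simple circuit of depth $O(\log H)$ and polynomial size. Random transitions are therefore essential in Theorem 2.

### 5.3 Online linear optimization

In online linear optimization the learner must choose $w_t\in K$ *before* seeing the reward vector $x_t$. This is the usual protocol for combinatorial prediction and for adversarial MDPs. Test sets apply here too, at the price of an additive term.

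**Theorem 6.** *Suppose $K$ has a $\kappa$-test set with $N$ tests, $n$ is known, and $h_{K-K}(x_t)\le1$ for all $t$. Then, solving one convex program per round, the learner can ensure*
$$
h_K\Big(\sum_tx_t\Big)-\sum_t\langle w_t,x_t\rangle\le C\kappa\big(\sqrt L\,\mathcal C_K(x)+L\dim K\big),\qquad L=O(\log(2\kappa Nn)).
$$

If rewards range over a symmetric set $\mathcal X$, random signs show that the minimax regret is at least $\sup_{x\in\mathcal X^n}\mathrm{Rad}_K(x)$. So on every matroid, a single algorithm has a leading term within logarithmic factors of minimax for all such $\mathcal X$ of width at most one.

## 6 Beyond small depth: A matching lower bound

The lower bound starts from a guessing game. A policy reports hidden labels one at a time, and earns rewards only while all its earlier reports were correct. The truthful policy fits every label. Against fresh random signs, however, a policy can profit from only one false report, so the Rademacher complexity is small.

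Storing all the reports takes exponentially many states. A fixed hash of the reports does not work either, because the policy can steer toward a collision. We keep a hash that is continually re-randomized, with the policy acting as the prover in an interactive proof.

**Theorem 7.** *Let $k,s\ge1$ be integers, $B=2^k$ and $n=B^2s$. There is an MDP with horizon at most $B(2k+1)$ and $e^{O(k^2s)}$ state–action pairs, together with a random sequence $(x_t,y_t)_{t\le n}$, such that:*

1. *Given $x_{1:t}$ and $y_{1:t-1}$, the label $y_t$ is a uniform sign.*
2. *$|\langle w,x_t\rangle|\le1$ for all $w\in K$, and some $w\in K$ has $\langle w,x_t\rangle=y_t$ for every $t$.*
3. *Every realization has $\mathrm{Gau}_K(x)\le C\sqrt{kn}$. If $s=1$, it also has $\mathrm{Rad}_K(x)\le5\sqrt n$.*

Thus every learner has expected regret at least $n$, on sequences that are realizable and statistically easy. The same ratio can be forced on arbitrarily long sequences, so additive terms of order $o(\sqrt n)$ do not remove it. It also holds for online linear optimization. Both extensions are shown in the proof of Theorem 2.

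**Corollary 1.** *For all large $M$ there is a polytope with at most $M$ facets on which any guarantee $\mathrm{Reg}_n\le D\cdot\mathrm{Rad}_K(x)$ for the absolute loss requires $D\ge e^{c\sqrt{\log M}}$.*

Combining our upper and lower bounds also gives a circuit lower bound.

**Corollary 2.** *For every $B=2^k$ there is a symmetric polytope $Q$, given by a simple circuit of depth $O(B\log B)$ and size $e^{O(\log^2B)}$, with the following property. If a circuit of depth $H'$ and size $m'$ computes a set $K'$ with $Q\subset K'\subset\alpha Q$, then*
$$
\alpha H'\sqrt{\log m'}\ge cB/\sqrt{\log B}.
$$

Support functions of circuits with point and simplex gates are bias-free input-convex maxout networks. For these networks, approximating $h_Q$ with $\alpha H'\le B^{1-\varepsilon}$ requires size $\exp(\Omega(B^{2\varepsilon}/\log B))$.

## 7 Discussion and further directions

For sets described by circuits, the price of learning online is depth times the square root of log-size, and MDPs already attain this price.

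**Related work.** The question and the benchmark come from Foster et al. (2017). Foster et al. (2018) extend their Burkholder method to other sufficient statistics.

Minimax bounds for combinatorial sets are known for particular loss sets (Koolen et al., 2010; Suehiro et al., 2012; Audibert et al., 2014). Most recently, Fan et al. (2025) showed that Hedge is optimal up to $\sqrt{\log d}$ when every action's loss lies in $[-1,1]$. Zimin and Neu (2013) give worst-case bounds for adversarial MDPs, and Koolen and van Erven (2015) give combinatorial bounds in terms of coordinate variances. These results do not compare regret with the empirical complexity of each sequence. Farina et al. (2019) compose regret minimizers through convex hulls and Minkowski sums. Our circuits use these operations, but compose test sets.

**Sources of the techniques.** The potential $\phi$ is a variant of those in parameter-free and scale-invariant learning (McMahan and Orabona, 2014; Kempka et al., 2019). Up to logarithms, Example 2 on its own is within reach of such coordinatewise methods. Theorem 6 uses the mixture over learning rates of Koolen and van Erven (2015).

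Theorem 4 uses Gaussian interpolation in the form of Kahane (1986). The link between edges and mean width is classical (Alexander, 1985), and edge directions serve as a complexity measure in offline optimization (Onn and Rothblum, 2004). The protocol in Theorem 7 adapts the line restrictions of interactive proofs (Lund et al., 1992; Goldwasser et al., 2008). Bakaev et al. (2025) prove depth lower bounds for input-convex networks by polyhedral methods.

**Polynomial size.** Our hard MDP has size quasi-polynomial in its horizon. We do not know whether a polytope with $M$ facets can force a ratio of $M^{\Omega(1)}$.

**Flows.** Perfect matchings in a general graph and capacitated flows are covered by neither bound. We do not know whether they admit polylogarithmic ratios.

## A Proofs

### A.1 Proofs from Sections 2 and 3

**Proof of Lemma 1.** The first inequality follows from Jensen's inequality applied to the absolute values of the Gaussians.

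For the second, translate so that $0\in K$. Split each Gaussian as $\xi_t=\xi_t'+\xi_t''$, where $\xi'_t=\xi_t\mathbf 1\{|\xi_t|\le\tau\}$. By contraction, the first part contributes at most $\tau\,\mathrm{Rad}_K(x)$.

The set $\{(\langle w,x_t\rangle)_t:w\in K\}$ lies in a subspace of dimension at most $r=\dim K$. By (2), it also lies in the Euclidean ball of radius $3\,\mathrm{Rad}_K(x)$. The projection of $\xi''$ onto that subspace has mean square norm at most $r\theta$, where $\theta=\mathbb E(\xi_1'')^2$. So the second part contributes at most $3\sqrt{r\theta}\,\mathrm{Rad}_K(x)$. Taking $\tau=C\sqrt{\log(2+r)}$ makes $r\theta\le1$. ∎

**Proof of Lemma 2.** Let $\|\cdot\|$ be the norm on $\mathrm{span}(K-K)$ with unit ball $K-K$. John's theorem gives a sequence $z=(z_1,\dots,z_r)$ such that $\|w\|\le\|w\|_z\le\sqrt r\|w\|$ on this space. Every normalized test has $\|a\|_z\ge1$, and Cauchy–Schwarz gives $\mathcal C_K(z)\le r$.

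Let $x'$ be the concatenation of $\tau x$ and $\delta z$. For each test,
$$
|\langle a,S\rangle|\le\tau\|a\|_x+\delta\le\sqrt2\,\|a\|_{x'} .
$$
Apply Definition 2 to $x'$ and $S/\sqrt2$, and use $\mathcal C_K(x')\le\tau\mathcal C_K(x)+r\delta$. ∎

**Proof of Lemma 3.** If $u=v=0$, the left side is $|b|(e^{1/4}-e^{1/2})\le0$.

Otherwise put $v'=v+b^2$, $\theta=b^2/v'$, $\lambda=\sqrt{1-\theta}$ and $p=u^2/(4v)$. Since $\cosh z\le e^{z^2/2}$,
$$
\tfrac12\sum_\pm e^{(u\pm b)^2/(4v')}=e^{(u^2+b^2)/(4v')}\cosh\frac{ub}{2v'}\le\exp\Big(p(1-\theta)\big(1+\tfrac\theta2\big)+\tfrac\theta4\Big).
$$
From $\lambda\le1-\theta/2$ we get $(1-\theta)(1+\theta/2)\le\lambda$ and $\theta/4\le(1-\lambda)/2$. By convexity of the exponential, the last display is at most $\lambda e^p+(1-\lambda)\sqrt e$. Subtract $\sqrt e$, multiply by $\sqrt{v'}$, and use $\lambda\sqrt{v'}=\sqrt v$. ∎

**Proof of Theorem 3.** Put $p_t=\hat y_t-\langle o,x_t\rangle$. Convexity of the loss gives
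$$
\mathrm{Reg}_n\le h_{K-o}(S_n)-\sum_tg_tp_t .
$$
The map $g\mapsto U_t(S_{t-1}+gx_t)$ is convex and $|g_t|\le1$. Hence, by Lemma 3,
$$
U_t(S_t)\le g_tp_t+\tfrac12\sum_\pm U_t(S_{t-1}\pm x_t)\le g_tp_t+U_{t-1}(S_{t-1}).
$$
As $U_0(0)=0$, we obtain $\mathrm{Reg}_n\le h_{K-o}(S_n)-U_n(S_n)$.

Apply Lemma 2 to $S_n$ with $\tau=2\sqrt{\log(3\kappa N^2)}\ge2$. For $u\ge0$ we have $(u-\tau)_+\le e^{(u^2-\tau^2)/4}$. Tests with $\|a\|_x=0$ have $\langle a,S_n\rangle=0$ and contribute nothing. Summing over the others,
$$
\sqrt2\,\kappa r\delta\le\frac{\sqrt2\,\kappa r}{3\kappa N^2}\sum_a\|a\|_x\,e^{\langle a,S_n\rangle^2/(4\|a\|_x^2)}\le U_n(S_n)+\sqrt e\,\max_a\|a\|_x .
$$
By (2), the last term is at most $5\,\mathcal C_K(x)$. Therefore $\mathrm{Reg}_n\le(\sqrt2\kappa\tau+5)\,\mathcal C_K(x)$. ∎

### A.2 Proofs from Section 4

**Proof of Theorem 4.** The function $h_K$ is linear on the normal cone of each vertex, and its gradient there is that vertex. Two such cones share a wall of codimension one exactly when their vertices form an edge. Across the wall the gradient jumps by the edge vector $e$, which is normal to the wall. So the distributional Hessian of $h_K$ is the sum, over edges, of $ee^\top/|e|$ times surface measure on the corresponding wall.

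Let $f$ be the convolution of $h_K$ with the density of $N(0,\varepsilon I)$. Then $\nabla^2f(y)=\sum_ec_e(y)\,ee^\top$, with bounded functions $c_e\ge0$.

Let $X=\sum_t\xi_tx_t$ be Gaussian, and let $g$ be an independent standard Gaussian. Put $Y_\theta=\sqrt\theta\,X+\sqrt{1-\theta}\,gS$. For $0<\theta<1$, Gaussian integration by parts gives
$$
\frac{d}{d\theta}\,\mathbb Ef(Y_\theta)=\frac12\sum_e\mathbb E\,c_e(Y_\theta)\,\big(\|e\|_x^2-\langle e,S\rangle^2\big)\ge0 .
$$
Letting $\varepsilon\to0$ yields $\mathbb Eh_K(gS)\le\mathbb Eh_K(X)$. The left side equals $(h_K(S)+h_K(-S))/\sqrt{2\pi}$.

The last assertion holds because $-\langle o,S\rangle\le h_K(-S)$. ∎

**Proof of Theorem 5.** We define points $o_v\in K_v$ and tests from the leaves upward. At a leaf, $o_v$ is its point. At a node $v$ with inputs $u_i$, put
$$
T_v\lambda=\sum_i\lambda_io_{u_i},\qquad P_v=T_v\Lambda_v\subset K_v .
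$$

- For a point gate, $o_v$ is the only point of $P_v$, and there are no tests.
- For a polytope gate, $o_v$ is the image of a vertex. The tests are $T_ve$, where $e$ ranges over the edge directions of $\Lambda_v$.
- For a down-closed gate, $o_v=0$, and the tests are the points $o_{u_i}$.

The tests of $v$ lie in $\mathrm{span}(K_v-K_v)$. This is contained in $\mathrm{span}(K-K)$, because $K$ contains a translate of a positive multiple of $K_v$. There are at most $m$ tests in total.

Suppose $S$ passes all the tests for $x$. We claim that at every gate of positive cost,
$$
h_{P_v-o_v}(S)\le3\,\mathcal C_{P_v}(x).\tag{3}
$$
For a polytope gate and $\mathcal C=\mathrm{Gau}$, apply Theorem 4 to $\Lambda_v$, the sequence $(T_v^\top x_t)_t$ and the vector $T_v^\top S$. For a simplex gate, each nonzero $o_{u_i}-o_v$ is parallel to a test, so (2) gives (3) for $\mathrm{Rad}$ as well. For a down-closed gate and any $\lambda\in\Lambda_v$, inequality (1) gives
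$$
\langle T_v\lambda,S\rangle\le\sum_i\lambda_i\|o_{u_i}\|_x\le3\,\mathbb E\sum_i\lambda_i\langle o_{u_i},X\rangle_+\le3\,\mathbb E\,h_{P_v}(X).
$$
The last step holds because zeroing coordinates keeps $\lambda$ in $\Lambda_v$. This proves (3).

Let $H_v$ be the depth of the subcircuit ending at $v$. We show by induction that
$$
h_{K_v}(S)\le\langle o_v,S\rangle+3H_v\,\mathcal C_{K_v}(x).
$$
This is trivial at a leaf. At another node let $H'=\max_iH_{u_i}$. Since gates are nonnegative,
$$
h_{K_v}(S)=\max_{\lambda\in\Lambda_v}\sum_i\lambda_ih_{K_{u_i}}(S)\le h_{P_v}(S)+3H'\max_{\lambda\in\Lambda_v}\sum_i\lambda_i\,\mathcal C_{K_{u_i}}(x).
$$
The last sum is the complexity of $\sum_i\lambda_iK_{u_i}\subset K_v$, so it is at most $\mathcal C_{K_v}(x)$. At a point gate, $H_v=H'$ and $h_{P_v}(S)=\langle o_v,S\rangle$. At any other gate, $H_v=H'+1$, and (3) with $P_v\subset K_v$ completes the step. ∎

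### A.3 Proofs from Section 5

**Proof of Theorem 6.** Translate so that $o=0$, work in the span of $K$, and normalize the tests. Then $|\langle a,x_t\rangle|\le1$. Set
$$
J=\lceil\log_2(2n)\rceil,\qquad\varepsilon=\frac1{2NJ},\qquad L=\log\frac{8\kappa r\sqrt n}{\varepsilon}.
$$
With $\eta$ ranging over $\{\pm2^{-1},\dots,\pm2^{-J}\}$, define
$$
\Phi_t(S)=\varepsilon\sum_{a,\eta}\exp\big(\eta\langle a,S\rangle-\eta^2\|a\|^2_{x_{1:t}}\big),\qquad
\Psi_t(S)=\min_y\big[\Phi_t(S-y)+h_K(y)\big].
$$
The minimum exists because $\Phi_t$ is coercive and $h_K\ge0$.

Let $S_t=x_1+\dots+x_t$. In round $t$, take a minimizer $y$ for $\Psi_{t-1}(S_{t-1})$ and play $w_t=\nabla\Phi_{t-1}(S_{t-1}-y)$. The optimality condition gives $w_t\in\partial h_K(y)\subset K$. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$,
$$
\Psi_t(S_t)\le\Phi_t(S_t-y)+h_K(y)\le\Psi_{t-1}(S_{t-1})+\langle w_t,x_t\rangle .
$$
As $\Psi_0(0)\le1$, the total reward is at least $\Psi_n(S_n)-1$.

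Now fix any $S$ and any test $a$, and put $\sigma=\|a\|_x\le\sqrt n$. Take the largest positive grid point $\eta$ with $\eta\sigma\le\sqrt L$. It satisfies $1/\eta\le2+2\sigma/\sqrt L\le4\sqrt n$. Moreover,
$$
\eta|\langle a,S\rangle|-\eta^2\sigma^2\le\log\frac{\Phi_n(S)}\varepsilon\le L+\frac{e^{-L}\Phi_n(S)}\varepsilon .
$$
Dividing by $\eta$ gives $|\langle a,S\rangle|\le3\sigma\sqrt L+2L+\Phi_n(S)/(2\kappa r)$.

Lemma 2 with $\tau=3\sqrt L$ now yields $h_K(S)\le\Phi_n(S)+R$ for every $S$, where
$$
R=\sqrt2\,\kappa\,\big(3\sqrt L\,\mathcal C_K(x)+2rL\big).
$$
Subadditivity of $h_K$ then gives $\Psi_n(S_n)\ge h_K(S_n)-R$. So the regret is at most $R+1$. ∎

### A.4 Proofs from Section 6

**Proof of Theorem 7.** Choose a prime $q$ with $2kB^2\le q\le4kB^2$, and let $\mathbb F=\mathbb F_q$. The labels form an array of independent uniform strings
$$
y_{h,i}\in\{\pm1\}^s\subset\mathbb F^s,\qquad 0\le h,i<B .
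$$
Identify the index $(h,i)$ with a point of $\{0,1\}^{2k}$. Its first $k$ coordinates are the binary digits of $i$. Its last $k$ coordinates are the digits $h_0,\dots,h_{k-1}$ of $h$, least significant first. Let $P:\mathbb F^{2k}\to\mathbb F^s$ be the multilinear extension of the array.

A *claim* is a pair $(z,c)\in\mathbb F^{2k}\times\mathbb F^s$. It is *true* if $P(z)=c$.

*The MDP.* The MDP does not depend on $y$. It maintains a list of claims, initially empty, through stages $h=0,\dots,B-1$. Let $\nu(h)$ be the number of trailing ones in the binary expansion of $h$. Stage $h$ has two parts.

1. **Report.** Nature draws a fresh uniform index $I_h\in\{0,\dots,B-1\}$. The policy chooses $b_h\in\{\pm1\}^s$. The claim that $P$ equals $b_h$ at the point $(h,I_h)$ is appended.
2. **Refresh.** For $l=1,\dots,k+\nu(h)$ in turn, group the claims by the line through their point parallel to axis $l$. For each such line, the policy names an affine map $f:\mathbb F\to\mathbb F^s$ that agrees with the claims on it. Nature then draws one uniform $\alpha\in\mathbb F$. Each group is replaced by the claim that $P$ equals $f(\alpha)$ at the point of its line with $l$th coordinate $\alpha$.

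*The invariant.* Let $\alpha_l$ be the latest value drawn for coordinate $l$. At the start of stage $h$, the list contains exactly one claim for each $j$ with $h_j=1$, located at
$$
(\alpha_1,\dots,\alpha_{k+j},\,0,\,h_{j+1},\dots,h_{k-1}).\tag{4}
$$
We verify this by induction on $h$. Claim $j$ has a $0$ in coordinate $k+j+1$. The appended claim and all lower-numbered claims have a $1$ there. Hence all claims lie on distinct lines during refreshes $1,\dots,k$.

Consider refresh $k+j+1$ for $j<\nu(h)$. The descendant of the appended claim agrees with claim $j$ in every other coordinate, so these two merge. The higher claims remain alone on their lines. At the end of the stage, the descendant has the form (4) with $j=\nu(h)$. This is the invariant for $h+1<B$.

In particular, a line carries at most two claims, and they are at distinct points. So a legal action always exists.

*Size.* There are at most $B(2k+1)$ decisions. A state consists of the step number, the current index $I_h$, the vector $(\alpha_l)\in\mathbb F^{2k}$, and at most $k+1$ values in $\mathbb F^s$. An action is a report or a list of at most $k+1$ affine maps. Since $\log q=O(k)$, there are $e^{O(k^2s)}$ state–action pairs.

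*Soundness.* The restriction of $P$ to an axis-parallel line is affine. If a claim on that line is false, the policy's map differs from this restriction, and the two agree for at most one value of $\alpha$.

Let $\mathcal E$ be the event that some refresh turns a list containing a false claim into a list containing none. For every $y$ and every policy, a union bound over refreshes gives
$$
\Pr(\mathcal E)\le 2kB/q\le1/B.\tag{5}
$$

*The instances.* For $1\le j\le s$, let $x_{h,i,j}$ be the following reward function, supported on the report step of stage $h$. It pays $B\,b_{h,j}$ if all of the following hold, and pays zero otherwise:

- $I_h=i$;
- every claim in the list before the report is true;
- $b_{h,j'}=y_{h,i,j'}$ for all $j'<j$.

Present these instances in lexicographic order of $(h,i,j)$, with labels $y_{h,i,j}$.

The value of $P$ at a point of the form (4) involves only rows $h'$ that have a $0$ in a digit where $h$ has a $1$, and agree with $h$ in all higher digits. These rows satisfy $h'<h$. So each instance depends only on earlier labels, which proves part 1.

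Since $\Pr(I_h=i)=1/B$, every policy has value in $[-1,1]$. The policy that reports $y_{h,I_h}$ and names the true restrictions of $P$ keeps all claims true. Its value on $x_{h,i,j}$ is $y_{h,i,j}$, which proves part 2.

*The complexity.* Fix $y$ and the multipliers $\xi_{h,i,j}$. For $b\in\{\pm1\}^s$ define
$$
\rho_{h,i}(b)=\sum_{j=1}^s\xi_{h,i,j}\,b_j\,\mathbf 1\{b_{j'}=y_{h,i,j'}\text{ for all }j'<j\},\qquad Z=\max_{h,i,b}|\rho_{h,i}(b)| .
$$
Let $\mathcal T_h$ be the event that all claims are true at the start of stage $h$. Let $\mathcal G_h\subset\mathcal T_h$ be the event that no false claim has appeared before stage $h$. For a policy $\pi$ with occupancy measure $w$,
$$
\langle w,X\rangle=B\;\mathbb E_\pi\sum_h\mathbf 1_{\mathcal T_h}\,\rho_{h,I_h}(b_h).
$$

We have $\mathcal T_h\setminus\mathcal G_h\subset\mathcal E$. Also, in any run there is at most one stage in which $\mathcal G_h$ holds and $b_h\ne y_{h,I_h}$. Therefore
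$$
\sum_h\mathbf 1_{\mathcal T_h}\rho_{h,I_h}(b_h)\le\sum_h\mathbf 1_{\mathcal G_h}\,\rho_{h,I_h}(y_{h,I_h})+2Z+BZ\,\mathbf 1_{\mathcal E}.
$$
The index $I_h$ is independent of $\mathcal G_h$. Put $\zeta_h=\frac1B\sum_i\rho_{h,i}(y_{h,i})$. Taking expectations over the run and using (5),
$$
\frac{\langle w,X\rangle}B\le\sum_h\Pr(\mathcal G_h)\,\zeta_h+3Z\le\max_{0\le p\le B}\sum_{h<p}\zeta_h+3Z .
$$
The last step is summation by parts, using that $\Pr(\mathcal G_h)$ is nonincreasing and lies in $[0,1]$. The right side does not depend on the policy.

Now average over $\xi$. The $\zeta_h$ are independent and centered, with variance $s/B$. Doob's inequality gives
$$
\mathcal C_K(x)\le B\,\big(2\sqrt s+3\,\mathbb EZ\big).
$$
For $s=1$ and random signs we have $Z=1$, so $\mathrm{Rad}_K(x)\le5B=5\sqrt n$.

In general, fix $(h,i)$ and let $W_j=\sum_{j'\le j}\xi_{h,i,j'}y_{h,i,j'}$. If $b=y_{h,i}$, then $\rho_{h,i}(b)=W_s$. If $b$ first differs from $y_{h,i}$ at position $j$, then $\rho_{h,i}(b)=2W_{j-1}-W_j$. The maximal inequality $\Pr(\max_j|W_j|\ge u)\le2e^{-u^2/(2s)}$ and a union bound over the $B^2$ pairs give $\mathbb EZ\le C\sqrt{ks}$. This proves part 3. ∎

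**Proof of Theorem 2.** Take the largest $k$ with $2^k(2k+1)\le H$. Then $k\le\log_2H$ and $B\ge cH/\log H$. Take $s=\lfloor c\log M/k^2\rfloor\ge1$, with $c$ small enough that the MDP has at most $M$ state–action pairs.

By parts 1 and 2 of Theorem 7, every learner has expected loss at least $n$, while some comparator has loss zero. So some realization has expected regret at least $n$. By part 3 and Lemma 1, the ratio of this regret to either complexity is at least
$$
c\sqrt{n/k}=cB\sqrt{s/k}\ge c\,H\sqrt{\log M}\big/\log^{5/2}H .
$$

For longer sequences, present each instance an odd number $R$ of times with independent uniform labels, and define $y_{h,i,j}$ as their majority. Each label is still a fair sign given the past. For predictions in $[-1,1]$ both losses equal $1-\hat yy$. Comparing with the truthful policy and using Khintchine's inequality, the expected regret is at least $n\sqrt{R/2}$. The Gaussian complexity is multiplied by exactly $\sqrt R$, so the ratio is preserved.

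For online linear optimization, use each instance times its label as the reward. The learner's expected reward is zero, and the same bounds hold. ∎

**Proof of Corollary 1.** Take $s=1$ and $k=\lfloor c\sqrt{\log M}\rfloor$ in Theorem 7. The occupancy polytope is the intersection of an orthant of dimension at most $M$ with an affine subspace, so it has at most $M$ facets. Any guarantee must satisfy $n\le5D\sqrt n$, that is, $D\ge2^k/5$. ∎

**Proof of Corollary 2.** Let $K$ come from Theorem 7 with $s=1$, and put $Q=K-K$. Negating the leaves gives a circuit for $-K$, and one point gate then gives $Q$.

For any $w_0\in K$ we have $K\subset K'+w_0$ and $\mathrm{Gau}_{K'}\le2\alpha\,\mathrm{Gau}_K$. Run the strategy of Theorem 1 for $K'+w_0$ on the sequence of Theorem 7. This gives
$$
n\le C\alpha H'\sqrt{\log m'}\,\sqrt{kn},
$$
and the claim follows from $n=B^2$. ∎
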